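\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,dsfont,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\IR}{\mathbb R}
\newcommand{\IZ}{\mathbb Z}
\newcommand{\IL}{\mathbb L}
\newcommand{\ID}{\mathbb D}
\newcommand{\E}{\mathbb E}
\newcommand{\sM}{\mathcal M}
\newcommand{\sF}{\mathcal F}
\newcommand{\sR}{\mathcal R}
\newcommand{\one}{\mathds 1}
\newcommand{\AZ}[1]{\textbf{[Z$_{#1}$]}}
\newcommand{\AM}{\textbf{[M$_m$]}}
\newcommand{\AEx}{\textbf{[E$_\alpha$]}}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Multiplicative deconvolution when the Mellin transform of the error
vanishes on a set of positive measure}
\author{Claude}
\date{Autonomous unpublished manuscript}

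\begin{document}
\maketitle

\begin{abstract}
A density on $\IR_+$ is to be estimated from observations that are multiplied by
errors $U$ with known density. The ridge estimator is consistent if the zeros of
the Mellin transform of the error density form a null set. We ask what remains
possible without this assumption. Over Mellin-Sobolev ellipsoids it is necessary
and sufficient for the uniform consistency of linear estimators. In contrast, a
non-linear completion of the ridge estimator is uniformly consistent as soon as
the zero set contains no interval. We then determine the best possible rate
exponents. If $\E|\log U|^m<\infty$ and the zeros occupy a positive proportion
of the frequencies, the minimax risk for regularity $s$ is at least of order
$n^{-2s/(2s+4sm+1)}$. Up to a factor $n^{o(1)}$, this rate is attained for an
error density whose Mellin transform vanishes on a proportion $1-\varepsilon$ of
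the frequencies. A data-driven version of the estimator satisfies an oracle
inequality for every error density.
\end{abstract}

\noindent\textit{Keywords:} Density estimation, multiplicative measurement
errors, Mellin transform, ridge estimator, uncertainty principle, minimax theory,
adaptation.\\
\textit{2020 MSC:} Primary 62G05; secondary 62G07, 62C20, 42A38.

\section{Introduction}\label{i}

Let $X$ and $U$ be independent positive random variables with densities $f$ and
$g$, of which $g$ is known. We observe i.i.d.\ copies $Y_1,\dots,Y_n$ of $Y=XU$
and want to recover $f$. Brenner Miguel \cite{BM} carried the ridge method of
Hall and Meister \cite{HM} over to this multiplicative deconvolution problem.
The advantage over the spectral cut-off identified there is that the Mellin
transform $\sM_c[g](t)=\E(U^{c-1+it})$ may have zeros. It is only required that
\begin{equation}
\lambda(\{t\in\IR:\sM_c[g](t)=0\})=0, \tag*{\textbf{[G-1]}}
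\end{equation}
where $\lambda$ is the Lebesgue measure. In \cite{BM} this is presented as the
minimal assumption for the ridge approach. We ask whether \textbf{[G-1]} marks a
limit of the method or of the statistical problem, and how fast $f$ can be
estimated when it fails.

The question concerns the development point $c=1$, the only one for which
\cite{BM} needs no moments. Indeed, for $c\ne1$ the condition
$\E(U^{2(c-1)})<\infty$ imposed there makes $\sM_c[g]$ real analytic, so that
\textbf{[G-1]} holds automatically. We therefore fix $c=1$ and write
\[
\sM:=\sM_1,\qquad \varphi:=\sM[g],\qquad Z:=\{t\in\IR:\varphi(t)=0\}.
\]

Our answer has two parts. First, \textbf{[G-1]} is exactly the limit of linear
estimation over Mellin-Sobolev ellipsoids, while non-linear estimators only need
$Z$ to have empty interior. Second, polynomial rates are possible when
\textbf{[G-1]} fails, and we find the best exponent in terms of the size of $Z$
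and the number of moments of $\log U$. There are even error densities for which
no linear estimator is uniformly consistent, although the rate for direct
observations can be attained up to a factor $n^{o(1)}$.

\subsection{Related works}

Mellin methods for multiplicative errors were developed in \cite{BG20} for the
pointwise risk and in \cite{BCJ} for the global risk. Unknown error densities are
treated in \cite{BJS}. For $c=1$, taking logarithms turns our problem into
additive deconvolution over a Sobolev ball with integrated squared error. All our
results thus apply to that model as well.

In the additive model, the classical rates of \cite{Fan} concern characteristic
functions without zeros. Devroye \cite{Dev} proved consistency when the zeros
form a null set. Rates in the presence of isolated zeros are given in
\cite{HM,DM,BG21,GK}. The closest of these results to our lower bounds is
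\cite[Theorem 4.3]{HM}, where a single zero of order $\mu$ limits the rate to
$n^{-1/(2\mu)}$. For compactly supported targets, analytic continuation copes
with much larger zero sets, at logarithmic rates \cite{Me07}. The ellipsoids
considered here restrict neither the support nor the tails.

It is classical that the model is identifiable if and only if $Z$ has empty
interior; a recent proof is in \cite[Theorem 3.13]{LC}. Identifiability and
consistency for a fixed density are discussed in \cite{Me09}, and we claim no
novelty for either. Our subject is the maximal risk over an ellipsoid, for which
we know of no earlier result when $\lambda(Z)>0$.

The idea that positivity or an $\ell^1$-bound can replace missing frequencies is
well known in signal recovery \cite{DS,DJHS,CT}. We use the restricted isometry
theorem of Rudelson and Vershynin \cite{RV}, together with a stable version of
the tensor product argument of Indyk and Szarek \cite{IS}.

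\subsection{Organisation}

The estimators are defined in the remainder of this section. Section \ref{mt}
characterises uniform consistency and gives the upper and lower bounds.
Section \ref{dd} deals with the data-driven choice of the parameters. All proofs
are in the Appendix.

\subsection{The ridge and the completed ridge estimator}

\paragraph{Mellin transform}
For a function $h$ on $\IR_+$ let $\|h\|_1:=\int_0^\infty|h(x)|dx$ and
$\|h\|_x^2:=\int_0^\infty|h(x)|^2x\,dx$. The latter norm defines the space
$\IL^2(\IR_+,x)$, and $\|\cdot\|_\IR$ denotes the norm of $\IL^2(\IR)$. The
transform $\sM[h](t)=\int_0^\infty x^{it}h(x)dx$ extends to an isomorphism
between these two spaces, with $\|h\|_x^2=(2\pi)^{-1}\|\sM[h]\|_\IR^2$. Let $\ID$
be the set of densities in $\IL^2(\IR_+,x)$. For $s>0$ and $L\ge1$ the
Mellin-Sobolev ellipsoid of \cite{BM} is
\[
\ID^s(L):=\{f\in\ID:\|(1+t^2)^{s/2}\sM[f]\|_\IR^2\le L\}.
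\]
The empirical Mellin transform $\widehat\sM(t):=n^{-1}\sum_{j=1}^nY_j^{it}$ has
mean $\sM[f](t)\varphi(t)$ and variance at most $1/n$.

\paragraph{Ridge estimator}
For $k>0$ and $\xi,r\ge0$ set
\[
\mathrm R_{k,\xi,r}(t):=
\frac{\varphi(-t)|\varphi(t)|^r}{\max(|\varphi(t)|,k^{-1}(1+|t|)^\xi)^{r+2}},
\qquad G_{k,\xi}:=\{t:|\varphi(t)|<k^{-1}(1+|t|)^\xi\}.
\]
The ridge estimator is
$\widehat f_{k,\xi,r}:=\sM^{-1}[\widehat\sM\,\mathrm R_{k,\xi,r}]$. If $\xi>1/2$,
it is defined for every $g$. Its multiplier equals $1/\varphi$ outside
$G_{k,\xi}$ and vanishes on $Z$.

\paragraph{Completed ridge estimator}
We use only frequencies at which the ridge is inactive, and recover the others
from the fact that $f$ is a density. For $k,T\ge1$ let
\[
B_{k,T}:=[-T,T]\setminus G_{k,0},\qquad
\Delta_{k,T}(h):=\|\one_{B_{k,T}}(\sM[h]-\widehat\sM/\varphi)\|_\IR^2 .
\]
Choose $\check h\in\ID$ with
$\Delta_{k,T}(\check h)\le\inf_{h\in\ID}\Delta_{k,T}(h)+1/n$. To ensure
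measurability, take the first such element of a fixed dense sequence in $\ID$.
The \emph{completed ridge estimator} is
\begin{equation}\label{eq:est}
\check f_{k,T}:=\sM^{-1}\big[\one_{[-T,T]}\sM[\check h]\big].
\end{equation}

\section{Minimax theory}\label{mt}

We write $\E_f^n$ for the expectation when $X$ has density $f$, and
\[
\sR_n(g):=\inf_{\widehat f}\sup_{f\in\ID^s(L)}\E_f^n(\|\widehat f-f\|_x^2)
\]
for the minimax risk. From now on $c$ and $C$ denote positive constants which
may change from line to line. They may depend on $g$, $s$, $L$ and other fixed
parameters, but not on $n$ or $f$.

\subsection{General consistency}

The stochastic error of \eqref{eq:est} is described by the variance term and the
modulus of continuity
\begin{align*}
V(k,T)&:=n^{-1}\big(1+\|\one_{B_{k,T}}/\varphi\|_\IR^2\big),\\
\omega_{k,T}(\delta)&:=\sup\big\{\|\one_{[-T,T]}\sM[h]\|_\IR^2:\
h\text{ real},\ \|h\|_1\le2,\ \|\one_{B_{k,T}}\sM[h]\|_\IR^2\le\delta\big\}.
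\end{align*}
Neither of them depends on $f$.

\begin{proposition}\label{pro:risk}
For every error density $g$, every $f\in\ID$ and all $k,T\ge1$,
\[
\E_f^n(\|\check f_{k,T}-f\|_x^2)\le
\frac1{2\pi}\|\one_{\{|t|>T\}}\sM[f]\|_\IR^2+\omega_{k,T}(V(k,T)).
\]
\end{proposition}

We call an estimator \emph{linear} if it equals $n^{-1}\sum_{j=1}^n\mathrm K(Y_j)$
for some measurable map $\mathrm K:\IR_+\to\IL^2(\IR_+,x)$. This map may depend on
$n$, $g$, $s$ and $L$, and it need not be a Mellin multiplier. We set
\[
\mathcal L(g):=\sup_{f\in\ID^s(L)}\frac1{2\pi}\|\one_Z\sM[f]\|_\IR^2
\]
and introduce the following weakening of \textbf{[G-1]}:
\begin{equation}
Z\text{ has empty interior.}\tag*{\textbf{[G-2]}}
\end{equation}

\begin{theorem}[Uniform consistency]\label{thm:cons}
Let $s>0$, $L\ge1$ and let $g$ be any error density.
\begin{enumerate}
\item[(i)] For every $n$, each linear estimator has maximal risk at least
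$\mathcal L(g)$ over $\ID^s(L)$. The maximal risk of $\widehat f_{k_n,\xi,r}$
converges to $\mathcal L(g)$ if $\xi>1/2$, $k_n\to\infty$ and
$n^{-1}\|\mathrm R_{k_n,\xi,r}\|_\IR^2\to0$. Moreover, $\mathcal L(g)=0$ if and
only if \textbf{[G-1]} holds.
\item[(ii)] We have $\sR_n(g)\to0$ if and only if \textbf{[G-2]} holds. In that
case the maximal risk of $\check f_{k_n,T_n}$ tends to zero for
$k_n=\lceil n^{1/4}\rceil$ and a sufficiently slowly diverging sequence $(T_n)$.
\end{enumerate}
\end{theorem}

\begin{remark}
The gap between the two assumptions is wide. Let $(t_j)_{j\ge1}$ enumerate the
positive rationals, and let $0<a_j<\min(t_j,\varepsilon2^{-j}/6)$. Denote by $F_j$
the Fej\'er density with characteristic function $(1-|t|/a_j)_+$. If $\log U$ has
the density $\sum_j2^{-j}F_j(x)(1+\cos(t_jx))$, then $\varphi$ is positive at
every rational number and vanishes outside a set of measure $\varepsilon$. By
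Theorem \ref{thm:cons}, uniformly consistent estimation is still possible.
\end{remark}

\subsection{Noise assumption}

We quantify the failure of \textbf{[G-1]} by a parameter $\vartheta\in[0,1]$ and
the condition
\begin{equation}
\liminf_{T\to\infty}T^{-\vartheta}\lambda(Z\cap[0,T])>0.\tag*{\AZ{\vartheta}}
\end{equation}
Thus \AZ{0} is the negation of \textbf{[G-1]}, while \AZ{1} says that a positive
proportion of all frequencies is lost. These conditions force $\log U$ to have
heavy tails, because $\varphi$ is analytic if $\E\exp(|\log U|)<\infty$. For
$m>0$ and $\alpha\in(0,1)$ we consider the two tail conditions
\begin{align}
\E(|\log U|^m)&<\infty,\tag*{\AM}\\
\E(\exp(|\log U|^\alpha))&<\infty.\tag*{\AEx}
\end{align}

\subsection{Rates over the Mellin-Sobolev ellipsoids}

The assumptions above allow $Z$ to contain an interval, so they cannot imply an
upper bound for all $g$. What can be asked is which rate is the fastest one
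compatible with them. Under \AM\ and \AZ{\vartheta} its exponent turns out to be
\[
\kappa:=\frac{2s}{2s+\max(1,\,4sm+\vartheta)}.
\]

\begin{theorem}[Upper bound over $\ID^s(L)$]\label{thm:up}
\leavevmode
\begin{enumerate}
\item[(i)] Let $m>0$ and $\vartheta\in[0,1]$. There is an error density
satisfying \AM\ and \AZ{\vartheta} such that, for all $s>0$, $L\ge1$, suitable
$k_n,T_n$ and all large $n$,
\[
\sup_{f\in\ID^s(L)}\E_f^n(\|\check f_{k_n,T_n}-f\|_x^2)
\le n^{-\kappa}\exp\big(C\sqrt{\log n}\,\log\log n\big).
\]
\item[(ii)] Let $\alpha\in(0,1)$. There is an error density satisfying \AEx\ and
\AZ{1} such that, for all $s>0$, $L\ge1$, $\sigma<(1-\alpha)/\alpha$, suitable
$k_n,T_n$ and all large $n$,
\[
\sup_{f\in\ID^s(L)}\E_f^n(\|\check f_{k_n,T_n}-f\|_x^2)\le C(\log n)^{-\sigma}.
\]
\end{enumerate}
Given $\varepsilon>0$, the density in (ii), and the one in (i) for $\vartheta=1$,
can be chosen such that $\lambda(Z\cap[0,T])\ge(1-\varepsilon)T$ for all $T\ge1$.
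\end{theorem}

The zero sets in the proof are built from Cantor sets of positive measure, which
are defined by forbidding a few randomly chosen digits at each scale. The next
result shows that no other error density gives a better exponent. It requires no
assumption on the decay of $\varphi$ or of its derivatives.

\begin{theorem}[Lower bound over $\ID^s(L)$]\label{thm:low}
Let $s>0$ and $L\ge1$. The following bounds hold for all large $n$.
\begin{enumerate}
\item[(i)] If $g$ satisfies \AM\ and \AZ{\vartheta}, then
$\sR_n(g)\ge cn^{-\kappa}$ for $\vartheta\in\{0,1\}$, and
$\sR_n(g)\ge cn^{-\kappa}/\log n$ for $\vartheta\in(0,1)$.
\item[(ii)] If $g$ satisfies \AEx\ and \AZ{0}, then
$\sR_n(g)\ge c(\log n)^{-(1-\alpha)/\alpha}$.
\end{enumerate}
\end{theorem}

For $\vartheta=1$ we get the exponent $2s/(2s+2\gamma+1)$ of
\cite[Theorem 1]{BM} with $\gamma=2sm$. At best, therefore, losing a positive
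proportion of the frequencies costs as much as a decay of order $2sm$, however
close that proportion is to one.

For $\vartheta=0$ we see that, among all errors which satisfy \AM\ and violate
\textbf{[G-1]}, the best exponent is
\[
\min\Big(\frac{2s}{2s+1},\frac1{2m+1}\Big).
\]
If $m\le1/(4s)$, this is the exponent for direct observations. Lighter tails make
the best case worse, since they force $\varphi$ to be flatter near $Z$. In
particular, if \textbf{[G-1]} fails and $\log U$ has all moments, no polynomial
rate is possible.

\section{Data-driven method}\label{dd}

The parameters in Theorem \ref{thm:up} depend on $s$. We remove this dependence
with the method of Goldenshluger and Lepski \cite{GL}. For $n\ge3$ and
$T\in\{1,\dots,n\}$ let
\[
\Gamma(T):=\min_{k\in\{1,\dots,n\}}\omega_{k,T}\big(56\,V(k,T)\log n\big).
\]
Let $k(T)$ be a minimiser, and write $\check f_T:=\check f_{k(T),T}$. With $T$
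and $T'$ running through the integers, define
\[
\widehat A(T):=\max_{T\le T'\le n}
\big(\|\check f_{T'}-\check f_T\|_x^2-3\Gamma(T')\big)_+,\qquad
\widehat T:=\argmin_{1\le T\le n}\big(\widehat A(T)+3\Gamma(T)\big),
\]
taking the smallest minimiser in case of ties.

\begin{theorem}\label{thm:dd}
For every error density $g$, every $f\in\ID$ and all $n\ge3$,
\[
\E_f^n(\|\check f_{\widehat T}-f\|_x^2)\le20\min_{1\le T\le n}
\Big(\frac1{2\pi}\|\one_{\{|t|>T\}}\sM[f]\|_\IR^2+\Gamma(T)\Big)
+\frac{1+2\|f\|_x^2}{n}.
\]
\end{theorem}

\begin{corollary}\label{cor:dd}
Under \textbf{[G-2]} the estimator $\check f_{\widehat T}$ is uniformly consistent
over every ellipsoid $\ID^s(L)$. For the error densities of Theorem \ref{thm:up}
it satisfies the bounds stated there, simultaneously for all $s$ and $L$.
\end{corollary}

\section*{Conclusion}

Assumption \textbf{[G-1]} is minimal for the ridge estimator in a strong sense:
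when it fails, no linear estimator has a smaller limiting maximal risk. For the
estimation problem itself, the minimal assumption is \textbf{[G-2]}. Between the
two, the tails of $\log U$ govern the fastest possible rate.

Our bounds identify the exponent of this rate, but they leave a factor
$n^{o(1)}$, respectively $(\log n)^{o(1)}$, undetermined. They describe the most
favourable error density of each class, and do not give the minimax rate of every
individual one. We have not addressed the numerical computation of
$\check f_{k,T}$ or $\omega_{k,T}$.

\appendix

\section{Preliminary}

\paragraph{Logarithmic coordinates}
To a function $h$ on $\IR_+$ we associate $u(x)=e^xh(e^x)$ on $\IR$. Then
$\|u\|_1=\|h\|_1$, $\|u\|_\IR=\|h\|_x$ and
$\sM[h](t)=\sF u(t):=\int e^{itx}u(x)dx$. We use this identification throughout.
We write $p$ for the density of $\log X$ and $q$ for that of $\zeta:=\log U$, so
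that $\varphi=\sF q$. The density of $\log Y$ is the additive convolution
$p\star q$. The ellipsoid becomes the set of densities $p$ with
$|p|_s^2:=\|(1+t^2)^{s/2}\sF p\|_\IR^2\le L$, which is invariant under
translations. For a function $\rho$ and $W\ge1$ we put
$\rho_W:=W^{-1}\rho(\cdot/W)$.

Fix an even Schwartz density $\rho^\circ$ such that $\sF\rho^\circ$ is supported
in $[-1,1]$. For $t_0>0$ the functions
\begin{equation}\label{eq:pm}
p_\pm(x):=\rho^\circ_W(x)(1\pm\sin(t_0x))
\end{equation}
are densities with $|p_\pm|_s^2\le C/W$. For large $W$ they thus belong to the
ellipsoid, and $\|p_+-p_-\|_\IR^2\ge c/W$ by the Riemann--Lebesgue lemma.

\paragraph{Useful inequalities}
We use the following known results.
\begin{itemize}
\item \emph{Restricted isometry} \cite[Theorem 3.4]{RV}. There is an absolute
constant $C_0$ with the following property. For integers $N\ge2$, $S\ge1$ and $M$
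with $C_0S\log^4N\le M\le N$, there is a set $\Omega\subset\{0,\dots,N-1\}$ with
$M$ elements such that every $v\in\mathbb C^N$ with at most $S$ non-zero entries
satisfies
\begin{equation}\label{eq:rip}
\frac12\|v\|_2^2\le\frac1M\sum_{d\in\Omega}
\Big|\sum_{x=0}^{N-1}v(x)e^{2\pi ixd/N}\Big|^2\le\frac32\|v\|_2^2 .
\end{equation}
\item \emph{\v{S}id\'ak's inequality} \cite{Sid}. A centred Gaussian vector
$(\xi_j)$ satisfies $\mathbb P(\max_j|\xi_j|\le a)\ge\prod_j\mathbb P(|\xi_j|\le a)$.
\item \emph{Fano's inequality}, see \cite[Chapter 2]{Tsy}. Let $N\ge3$. Suppose
that the ellipsoid contains at least $e^N$ densities with pairwise squared
distances at least $\delta$. If the corresponding laws of the sample have
Kullback--Leibler divergence at most $N/4$ from one fixed law, then
$\sR_n(g)\ge\delta/8$.
\item \emph{McDiarmid's inequality} \cite{McD}. Let $H$ be a function of $n$
independent variables which changes by at most $a$ when one of them is changed.
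Then $\mathbb P(H>\E H+x)\le\exp(-2x^2/(na^2))$.
\end{itemize}

\section{Proofs of Section \ref{mt}}

\begin{proof}[Proof of Proposition \ref{pro:risk}]
Let $f_T:=\sM^{-1}[\one_{[-T,T]}\sM[f]]$ and $\Delta:=\Delta_{k,T}(f)$. The choice
of $\check h$ gives $\|\one_{B_{k,T}}\sM[\check h-f]\|_\IR^2\le4\Delta+2/n$. Since
$\|\check h-f\|_1\le2$, we obtain
\begin{equation}\label{eq:path}
2\pi\|\check f_{k,T}-f_T\|_x^2\le\omega_{k,T}(4\Delta+2/n).
\end{equation}
Replacing $h$ by $h/\sqrt a$ shows that
$\omega_{k,T}(a\delta)\le a\,\omega_{k,T}(\delta)$ for $a\ge1$. As $\omega_{k,T}$
is non-decreasing, $\omega_{k,T}(y)\le(1+y/\delta)\omega_{k,T}(\delta)$ for all
$y,\delta>0$. We take $\delta=V(k,T)$ and note that
$\E_f^n(4\Delta+2/n)\le4\delta$. The right hand side of \eqref{eq:path} then has
expectation at most $5\,\omega_{k,T}(\delta)$. The claim follows because
$\check f_{k,T}-f_T$ is orthogonal to $f-f_T$.
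\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cons}]
\underline{Part (i).} Consider a linear estimator
$\widehat p=n^{-1}\sum_j\mathrm K(\log Y_j)$, where $\mathrm K:\IR\to\IL^2(\IR)$.
We may assume that its maximal risk is finite. Fix $p$ in the ellipsoid and put
$p_Y:=p\star q$. Write $p_a:=p(\cdot-a)$, and let $\E_a$ be the corresponding
expectation. Conditioning on all observations but one shows that
$\E_a\|\mathrm K(\log Y_1)\|_\IR^2$ is finite. Expanding the square shows that it
is at most $n\E_a\|\widehat p\|_\IR^2$. Hence
\[
C_1:=\sup_{a\in\IR}\int\|\mathrm K(y)\|_\IR^2\,p_Y(y-a)dy<\infty .
\]
For $R\ge1$ let $\pi_R(a):=e^{-|a|/R}/(2R)$. Since
$\pi_R\star p_Y\ge\pi_R\int e^{-|x|}p_Y(x)dx$, we also have
$\int\|\mathrm K(y)\|_\IR^2\pi_R(y)dy\le C_2$, with $C_2$ independent of $R$.

Define $z\in\IL^2(\IR)$ by $\sF z=\one_Z\sF p$, and let $z_a:=z(\cdot-a)$. For
every $y$, the $\IL^2$-valued integral $\int z_a\,p_Y(y-a)da$ vanishes, because
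its Fourier transform is $e^{ity}\sF z(t)\overline{\sF p(t)\varphi(t)}=0$.
Therefore
\[
\int\pi_R(a)\langle\E_a\widehat p,z_a\rangle_\IR\,da
=\iint(\pi_R(a)-\pi_R(y))\langle\mathrm K(y),z_a\rangle_\IR\,p_Y(y-a)\,da\,dy .
\]
By the Cauchy--Schwarz inequality, the squared modulus of this expression is at
most
\[
\|z\|_\IR^2(C_1+C_2)\int\|\pi_R-\pi_R(\cdot-x)\|_1\,p_Y(x)dx,
\]
which tends to zero as $R\to\infty$. On the other hand,
$\langle p_a,z_a\rangle_\IR=\|z\|_\IR^2$ for all $a$. It follows that
$\sup_a\|p_a-\E_a\widehat p\|_\IR\ge\|z\|_\IR$. Taking the supremum over $p$ gives
the lower bound $\mathcal L(g)$.

By \cite[Proposition 1]{BM}, the risk of the ridge estimator is at most
$(2\pi)^{-1}(\|\one_{G_{k,\xi}}\sM[f]\|_\IR^2+n^{-1}\|\mathrm R_{k,\xi,r}\|_\IR^2)$.
For $f\in\ID^s(L)$ and any $T\ge1$,
\[
\|\one_{G_{k,\xi}}\sM[f]\|_\IR^2\le2\pi\mathcal L(g)
+\lambda\big((G_{k,\xi}\setminus Z)\cap[-T,T]\big)+LT^{-2s}.
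\]
The sets $G_{k,\xi}$ decrease to $Z$, so the asserted convergence follows.
Finally, $\ID^s(L)$ contains log-normal densities with large variance, and their
Mellin transforms have no zeros. Thus $\mathcal L(g)=0$ if and only if
$\lambda(Z)=0$.

\underline{Part (ii).} If $Z$ contains a neighbourhood of some $t_0>0$, the
densities \eqref{eq:pm} satisfy $p_+\star q=p_-\star q$ for large $W$. Hence
$\sR_n(g)$ is bounded away from zero.

Assume now \textbf{[G-2]}. We claim that for every fixed $T$,
\begin{equation}\label{eq:soft}
\omega_{k,T}(1/k)\to0\qquad(k\to\infty).
\end{equation}
We use a translation argument from the concentration-compactness method
\cite{Lio}. If \eqref{eq:soft} fails, there are $\varepsilon>0$ and, along a
subsequence, functions $u_k$ with
\[
\|u_k\|_1\le2,\qquad\int_{B_{k,T}}|\sF u_k|^2\le\frac1k,\qquad
\int_{-T}^T|\sF u_k|^2\ge2\varepsilon .
\]
As $|\sF u_k|\le2$, there is $T'<T$ with
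$\int_{-T'}^{T'}|\sF u_k|^2\ge\varepsilon$ for all these $k$. Let $v$ be a
Schwartz function such that $\sF v$ equals one on $[-T',T']$ and is supported in
$(-T,T)$. Then
\[
\varepsilon/(2\pi)\le\|u_k\star v\|_\IR^2\le2\|v\|_1\|u_k\star v\|_\infty .
\]
Translating $u_k$ does not change $|\sF u_k|$, so we may assume that
$|u_k\star v(0)|\ge c>0$. A further subsequence of $(u_k)$ converges weak$^*$ to
a finite signed measure $\mu$, and $\mu\star v(0)\ne0$.

If $\psi$ is smooth with compact support in $(-T,T)\setminus Z$, then its support
lies in $B_{k,T}$ for large $k$. Thus $\int\psi\,\sF\mu=\lim\int\psi\,\sF u_k=0$.
The continuous function $\sF\mu$ therefore vanishes on $(-T,T)\setminus Z$, and by
\textbf{[G-2]} on all of $(-T,T)$. This gives $\mu\star v=0$, a contradiction.

For $k_n=\lceil n^{1/4}\rceil$, fixed $T$ and large $n$ we have
\begin{equation}\label{eq:kn}
56\,V(k_n,T)\log n\le56(1+2Tk_n^2)n^{-1}\log n\le1/k_n .
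\end{equation}
So $\omega_{k_n,T}(V(k_n,T))\to0$ for each $T$. This remains true along a
sufficiently slowly diverging sequence $(T_n)$, and Proposition \ref{pro:risk}
completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:up}]
We need two lemmata, which are proved afterwards. The first is an uncertainty
principle for a Cantor set. Given an integer $j_0$ and sets
$\Omega_j\subset\{0,\dots,2^j-1\}$, define for $j\ge j_0$
\[
Q_j:=2^{j_0}2^{j_0+1}\cdots2^j,\qquad
E_j:=\{\theta\in[1,2):\lfloor Q_j\theta\rfloor\in\Omega_j+2^j\IZ\}.
\]

\begin{lemma}\label{lem:up}
There are $j_*$ and sets $\Omega_j$ with $1\le|\Omega_j|\le2^j/j^2$, $j\ge j_*$,
such that for all $K\ge j_0\ge j_*$, $a>0$ and $u\in\IL^1(\IR)$,
\[
\int_a^{2a}|\sF u|^2\le2(K!)^{10}
\Big(\int_{a(E_{j_0}\cup\dots\cup E_K)}|\sF u|^2+\frac a{Q_K}\|u\|_1^2\Big).
\]
\end{lemma}

The second lemma provides an error density whose transform is not too small on
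the gaps $2^lE_j$, and yet has many zeros. Let $w(x):=(1+|x|)^m$ in case (i). In
case (ii) let $w(x):=\exp(|x|^\alpha)$ and $\vartheta:=1$.

\begin{lemma}\label{lem:g}
There is a non-decreasing function $\Lambda:[1,\infty)\to[1,\infty)$ with
\begin{equation}\label{eq:Lam}
\Lambda(D)\le CD^m\ \text{ in case (i)},\qquad
\log\Lambda(D)\le D^{\alpha/(1-\alpha)+o(1)}\ \ (D\to\infty)\ \text{ in case (ii)},
\end{equation}
for which the following holds. Given $\varepsilon\in(0,1/4]$, there are
$j_0\ge j_*$, a set $A\subset\IR_+$ and an error density satisfying
$\E w(\zeta)<\infty$, \AZ{\vartheta} and
\begin{enumerate}
\item[(a)] $|\varphi(t)|^{-1}\le
C(1+l^2)j^22^j\Lambda(1\vee2^{-l})\Lambda(1\vee2^{-l}Q_j)$ for $l\in\IZ$,
$j\ge j_0$ and $t\in2^lE_j$;
\item[(b)] $|\varphi(t)|^{-1}\le C\log^2(2t)$ for $t\in[1,\infty)\setminus A$, and
$\lambda(A\cap[0,T])\le CT^\vartheta\log(2T)$ for $T\ge1$;
\item[(c)] $\lambda(Z\cap[0,T])\ge(1-\varepsilon)T$ for $T\ge1$, provided that
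$\vartheta=1$.
\end{enumerate}
\end{lemma}

Take this error density, and fix an integer $l_0\ge0$ such that
$|\varphi|\ge1/2$ on $[0,2^{-l_0}]$. Let $T\ge2$ be a power of two and let
$D\ge2^{l_0}$. Let $K$ be the smallest integer with $K\ge j_0$ and $Q_K\ge TD$.
Then
\[
\log_2T\le K^2\le C\log(TD).
\]
For $-l_0\le l<\log_2T$ let $K_l\le K$ be the smallest integer with $K_l\ge j_0$
and $Q_{K_l}\ge2^lD$. Since $2^lD\ge1$, minimality gives $2^{-l}Q_{K_l}\le2^KD$.
By (a), the sets $2^lE_j$ with $j_0\le j\le K_l$ and the interval $[0,2^{-l_0}]$
are thus contained in $B_{k,T}$ for
\[
k:=\lceil C4^K\Lambda(2^KD)\rceil ,
\]
if $C$ is large enough. We apply Lemma \ref{lem:up} with $a=2^l$ and $K_l$, and
sum over the at most $CK^2$ values of $l$. As $|\sF u|$ is even for real $u$, this
yields the first of the bounds
\begin{equation}\label{eq:main}
\omega_{k,T}(\delta)\le C(K!)^{10}\Big(\delta+\frac{K^2}D\Big),\qquad
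V(k,T)\le\frac{CK^8}{n}\,(T+k^2T^\vartheta).
\end{equation}
For the second bound we use (b) on $[1,T]\setminus A$, and $|\varphi|\ge1/k$ on
the rest of $B_{k,T}\cap[0,T]$.

In case (i) choose $T\asymp n^{1/(2s+\max(1,4sm+\vartheta))}$ and $D=T^{2s}$. Then
$K\le C\sqrt{\log n}$ and $k\le e^{CK}T^{2sm}$. By Proposition \ref{pro:risk} and
\eqref{eq:main}, the maximal risk is at most
\[
e^{CK\log K}\Big(T^{-2s}+\frac{T+T^{4sm+\vartheta}}n\Big)\le Ce^{CK\log K}n^{-\kappa}.
\]

In case (ii) fix $\sigma'$ with $\sigma\vee0<\sigma'<(1-\alpha)/\alpha$. Choose
$D=(\log n)^{\sigma'}$ and $T\asymp D^{1/(2s)}$. Then $K!$ and $2^K$ are of order
$D^{o(1)}$, and \eqref{eq:Lam} gives $\log k=o(\log n)$. Hence
$V(k,T)\le n^{-1+o(1)}$, and the maximal risk is at most
$D^{-1+o(1)}\le C(\log n)^{-\sigma}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:up}]
\underline{One digit.} For large $j$, apply \eqref{eq:rip} with $N=2^j$,
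$M=\lfloor2^j/j^2\rfloor$ and $S=\lfloor2^j/j^7\rfloor$, and call the resulting set
$\Omega_j$. Let $\Pi_j$ be the orthogonal projection of $\mathbb C^N$ which
multiplies the discrete Fourier transform by $\one_{\Omega_j}$. The middle term
of \eqref{eq:rip} equals $(N/M)\|\Pi_jv\|_2^2$.

We use the usual block decomposition, compare \cite{KT}. Split an arbitrary
vector as $v=v_0+v_1+\dots$, where $v_0$ contains the $S$ entries of largest
modulus, $v_1$ the next $S$, and so on. Then
$\sum_{l\ge1}\|v_l\|_2\le S^{-1/2}\|v\|_1$. By \eqref{eq:rip},
\[
\|v_0\|_2\le\sqrt{2N/M}\,\|\Pi_jv_0\|_2
\le\sqrt{2N/M}\,\|\Pi_jv\|_2+\sqrt3\sum_{l\ge1}\|v_l\|_2 .
\]
For $j\ge j_*$, with $j_*\ge10$ sufficiently large, we conclude that
\begin{equation}\label{eq:one}
\|v\|_2\le\sqrt{2N/M}\,\|\Pi_jv\|_2+3S^{-1/2}\|v\|_1
\le j^4\big(\|\Pi_jv\|_2+2^{-j/2}\|v\|_1\big).
\end{equation}

\underline{Several digits.} Let now $v$ be a function on
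$\mathcal X:=\prod_{j=j_0}^K\{0,\dots,2^j-1\}$, and let $\Pi_j$ act on the
coordinate $x_j$. We claim that
\begin{equation}\label{eq:tensor}
\|v\|_2\le(K!)^4\Big(\sum_{j=j_0}^K\|\Pi_jv\|_2+Q_K^{-1/2}\|v\|_1\Big).
\end{equation}
For $K=j_0$ this follows from \eqref{eq:one}. For $K>j_0$ apply \eqref{eq:one} in
the last coordinate and take the $\ell^2$-norm over the others. The triangle
inequality gives
\[
\|v\|_2\le K^4\Big(\|\Pi_Kv\|_2+2^{-K/2}\sum_{x_K}\|v(\cdot,x_K)\|_2\Big).
\]
Now apply the induction hypothesis to each $v(\cdot,x_K)$. Since
$2^{-K/2}\sum_{x_K}\|\Pi_jv(\cdot,x_K)\|_2\le\|\Pi_jv\|_2$ for $j<K$ by the
Cauchy--Schwarz inequality, \eqref{eq:tensor} follows.

\underline{Transfer to the line.} Each $\theta\in[1,2)$ has a unique
representation $\theta=1+\sum_{j=j_0}^Kd_j/Q_j+\tau$ with $d\in\mathcal X$ and
$0\le\tau<1/Q_K$. Here $\theta\in E_j$ if and only if $d_j\in\Omega_j$. For fixed
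$\tau$ we expand
\[
F_\tau(d):=\sF u(a\theta)=\sum_{x\in\mathcal X}v_\tau(x)\prod_{j=j_0}^Ke^{2\pi ix_jd_j/2^j}.
\]
By Parseval's identity,
\[
\|v_\tau\|_2^2=Q_K^{-1}\sum_d|F_\tau(d)|^2,\qquad
\|\Pi_jv_\tau\|_2^2=Q_K^{-1}\sum_{d:\,d_j\in\Omega_j}|F_\tau(d)|^2 .
\]
For $y\in\IR$ and $N=2^j$, consider the function $d\mapsto e^{2\pi iyd}$ on
$\{0,\dots,N-1\}$. Its $x$-th discrete Fourier coefficient has modulus at most
$\min(1,(2N\operatorname{dist}(y-x/N,\IZ))^{-1})$. These moduli sum to at most
$3+\log N\le j$. Up to unimodular factors, $F_\tau$ is an integral against $u$ of
tensor products of such functions. Hence $\|v_\tau\|_1\le K!\,\|u\|_1$, and
\eqref{eq:tensor} gives
\[
\sum_d|F_\tau(d)|^2\le2(K!)^{10}
\Big(\sum_{d:\,d_j\in\Omega_j\text{ for some }j}|F_\tau(d)|^2+\|u\|_1^2\Big).
\]
It remains to integrate over $\tau\in[0,1/Q_K)$ and to multiply by $a$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:g}]
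\underline{A bump function.} For the Fourier transform $\psi=\sF\mu$ of a complex
measure put $\|\psi\|_w:=\int w\,d|\mu|$. This norm is invariant under
translations of $\psi$. It is submultiplicative because $w(x+y)\le w(x)w(y)$.

Let $b$ be the convolution of $\one_{[-1/8,9/8]}$ with all the uniform densities
on $[-a_l,a_l]$, $l\ge1$, where $a_l=c/(l\log^2(l+1))$ and $\sum_la_l\le1/8$. Then
$b$ is smooth and $\one_{[0,1]}\le b\le\one_{[-1/4,5/4]}$. Moreover, $b=\sF\beta$
with
\[
|\beta(x)|\le C\prod_{l\ge1}\min\big(1,(a_l|x|)^{-1}\big)
\le C2^{-\#\{l:\,a_l|x|\ge2\}}\le C_\gamma e^{-|x|^\gamma}
\quad\text{for every }\gamma\in(0,1).
\]
Define $\Lambda(D):=1+\sup_x(1+x^2)|\beta(x)|w(Dx)$. In case (i), the bound
\eqref{eq:Lam} is immediate. In case (ii) it follows from
$\sup_{x\ge0}((Dx)^\alpha-x^\gamma)\le D^{\alpha\gamma/(\gamma-\alpha)}$ by letting
$\gamma\uparrow1$. For $a>0$, $y\in\IR$ and $N\ge1$ we have
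\begin{equation}\label{eq:norms}
\|b(a\cdot-y)\|_w\le C\Lambda(1\vee a),\qquad
\Big\|\sum_{d\in y+N\IZ}b(a\cdot-d)\Big\|_w\le C\Lambda(1\vee a).
\end{equation}
Indeed, the first norm equals $\int|\beta(x)|w(ax)dx$. By Poisson summation, the
second equals $(2\pi/N)\sum_{x\in\IZ}|\beta(2\pi x/N)|w(2\pi ax/N)$.

\underline{The imaginary part.} For $l\in\IZ$ and $j\ge j_0$ let
\[
\psi_{l,j}(t):=b(2^{-l}t-1)\sum_{d\in\Omega_j+2^j\IZ}b(2^{-l}Q_jt-d),\qquad
\psi^-:=\sum_{l\in\IZ}\sum_{j\ge j_0}\frac{\psi_{l,j}}{(1+l^2)j^2\|\psi_{l,j}\|_w}.
\]
The function $\psi_{l,j}$ is non-negative, supported in $2^l[3/4,9/4]$, and at
least one on $2^lE_j$. By \eqref{eq:norms},
\begin{equation}\label{eq:psi}
\|\psi_{l,j}\|_w\le C2^j\Lambda(1\vee2^{-l})\Lambda(1\vee2^{-l}Q_j).
\end{equation}
The sum over $d$ has period $2^l$ in $t$, and it is non-zero on a proportion at
most $3/(2j^2)$ of each period. So $\lambda(\psi_{l,j}\ne0)\le3\cdot2^l/j^2$. Only
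indices with $2^l\le4T/3$ contribute on $[0,T]$. For $j_0$ large enough we get
\begin{equation}\label{eq:supp}
\lambda(\{\psi^-\ne0\}\cap[0,T])\le8T\sum_{j\ge j_0}j^{-2}\le\varepsilon T/2 .
\end{equation}

Next, let $\eta:=\varepsilon/14$, and let $\nu$ be the measure on $\IZ$ with
masses $\nu(\{x\})=|\beta(\eta x)/\beta(0)|^2$. It is even and positive, with
$\nu(\{0\})=1$ and $\int w\,d\nu<\infty$. The transform of $|\beta|^2$ is supported
in $[-3/2,3/2]$. By Poisson summation, $\sF\nu$ is thus supported in
$2\pi\IZ+[-3\eta/2,3\eta/2]$. Together with \eqref{eq:supp}, this shows that
$Z_0:=\{t>0:\psi^-(t)=\sF\nu(t)=0\}$ satisfies
\begin{equation}\label{eq:Z0}
\lambda(Z_0\cap[0,T])\ge(1-\varepsilon)T,\qquad T\ge1 .
\end{equation}

If $\vartheta=1$, put $\psi^+:=0$ and $A:=\IR_+$. If $\vartheta<1$, divide
$[2^l,2^{l+1}]$, $l\ge0$, into intervals of length $2^{\lceil l\vartheta\rceil}$.
By \eqref{eq:Z0} and $\varepsilon\le1/4$, the set $Z_0$ covers at least half of one
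of them, say $I_l$. Let $b_l$ be the affine rescaling of $b$ under which $[0,1]$
corresponds to $I_l$. Put
\[
\psi^+(t):=\sum_{l\ge0}\frac{b(2^{-l}t-1)}{1+l^2}
\prod_{l'\ge0,\ |l'-l|\le1}(1-b_{l'}(t)),\qquad
A:=\bigcup_{l\ge0}\operatorname{supp}b_l .
\]
Since $\lambda(I_l)\ge1$, \eqref{eq:norms} gives $\|\psi^+\|_w<\infty$. The
function $\psi^+$ is non-negative, vanishes on every $I_l$, and is at least
$(1+l^2)^{-1}$ on $[2^l,2^{l+1}]\setminus A$. Also,
$\lambda(A\cap[0,T])\le CT^\vartheta\log(2T)$ for $T\ge1$.

\underline{The density.} The function $\psi:=\psi^-+\psi^+$ vanishes on
$(-\infty,0]$. It is a series of real test functions which converges absolutely
in $\|\cdot\|_w$. Hence there is a real, odd function $u$ with $\int w|u|<\infty$
and $\sF u(t)=i(\psi(t)-\psi(-t))$. Since $|u|\star\nu\ge|u|$, the function
\[
q:=c_0\,(u+|u|\star\nu)
\]
is a probability density for a suitable $c_0>0$, and $\int wq<\infty$. As $|u|$
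and $\nu$ are even, we have for $t>0$
\[
\operatorname{Im}\varphi(t)=c_0\psi(t),\qquad
\operatorname{Re}\varphi(t)=c_0\,\sF|u|(t)\,\sF\nu(t).
\]
Thus $|\varphi|\ge c_0\psi$. Together with \eqref{eq:psi} and the properties of
$\psi^+$, this proves (a) and (b). If $\vartheta=1$, then $Z\supset Z_0$, which
gives (c) and \AZ{1}. If $\vartheta<1$, then $Z$ contains the sets $Z_0\cap I_l$,
of measure at least $2^{l\vartheta}/2$, which gives \AZ{\vartheta}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:low}]
Let $Z'$ be the set of accumulation points of $Z$. It is symmetric, and
$Z\setminus Z'$ is countable. Under \AM\ the function $\varphi$ has
$\ell:=\lceil m\rceil-1$ derivatives, and $\varphi^{(\ell)}$ is globally H\"older
continuous of order $m-\ell$. At a point $t_0\in Z'$ the Taylor polynomial of
degree $\ell$ vanishes, since otherwise zeros could not accumulate there. Hence
\begin{equation}\label{eq:flat}
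|\varphi(t)|\le C|t-t_0|^m,\qquad t\in\IR,\ t_0\in Z'.
\end{equation}

\underline{Part (i), a family of bounded polynomials.} Let $W,T\ge1$ be integers,
and let $J\subset\{1,\dots,WT\}$ have $N\ge3$ elements. For $\theta\in\IR^J$ put
$P_\theta(x):=\sum_{j\in J}\theta_j\sin(jx)$. We claim that there is a set
$\Theta\subset\IR^J$ with at least $e^N$ elements such that, for distinct
$\theta,\theta'\in\Theta$,
\begin{equation}\label{eq:pack}
\|P_\theta\|_\infty\le1,\qquad\|\theta\|_2^2\le2,\qquad
\|\theta-\theta'\|_2^2\ge c/\log(32WT/N).
\end{equation}
We use \v{S}id\'ak's inequality in the manner of \cite{Glu}. By Bernstein's
inequality, $\|P_\theta\|_\infty$ is at most twice the maximum of $|P_\theta|$ over
$8WT$ equidistant points of a period. Let $a^2:=2\log(32WT/N)$. The compact set
$\{\theta:\|P_\theta\|_\infty\le2a\sqrt N\}$ then has standard Gaussian measure at
least
\[
(1-e^{-a^2/2})^{8WT}\ge e^{-N/2}.
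\]
A ball of radius $e^{-2}\sqrt N$ has volume at most $(2\pi e^{-3})^{N/2}$, and so
Gaussian measure at most $e^{-3N/2}$. A maximal $e^{-2}\sqrt N$-separated subset of
the compact set has therefore at least $e^N$ points. Dividing them by $2a\sqrt N$
gives \eqref{eq:pack}, where the second bound follows from the first by
Parseval's identity.

Let $\rho$ be a smooth, even density which is positive on $(-4,4)$ and zero
elsewhere. For $\theta\in\Theta$ define the odd function
$h_\theta:=\frac13\rho_WP_\theta(\cdot/W)$. Since $\rho\ge c$ on $[-\pi,\pi]$,
\begin{equation}\label{eq:sep}
\|h_\theta-h_{\theta'}\|_\IR^2\ge\frac c{W\log(32WT/N)},\qquad\theta\ne\theta'.
\end{equation}
Suppose that a function $\psi$ satisfies $|\psi(t)|\le M(1+|Wt-j|)^\gamma$ for all
$t\in\IR$ and $j\in J\cup(-J)$. The rapid decay of $\sF\rho$ gives
\[
|\psi(t)\sF h_\theta(t)|\le C_\gamma M\sum_{j\in J\cup(-J)}
\frac{|\theta_{|j|}|}{1+(Wt-j)^2}.
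\]
By the Cauchy--Schwarz inequality and $\|\theta\|_2^2\le2$, it follows that
\begin{equation}\label{eq:mult}
\|\psi\,\sF h_\theta\|_\IR^2\le C_\gamma M^2/W.
\end{equation}
In particular, the choice $\psi=(1+t^2)^{s/2}$ gives $|h_\theta|_s^2\le CT^{2s}/W$.

\underline{The hypotheses.} Take for $J$ the set of all $j\in\{1,\dots,WT\}$ for
which $[(j-1)/W,j/W]$ meets $Z'$. Then $N\ge W\lambda(Z\cap[0,T])$. By
\eqref{eq:flat} we may apply \eqref{eq:mult} to $\psi=\varphi$ with $M=CW^{-m}$,
so that
\[
\|h_\theta\star q\|_\IR^2\le CW^{-2m-1}.
\]
Let $\tau:=\mathbb P(|\zeta|>W)\le CW^{-m}$. We have $\tau>0$ because $\varphi$ is
not analytic. Let $\bar q$ be the conditional density of $\zeta$ given
$|\zeta|>W$, and define the densities
\[
p_*:=\tfrac13(\rho_W+\rho_{2W}+\rho_{2W}\star\bar q),\qquad p_\theta:=p_*+h_\theta .
\]
They satisfy $|p_\theta|_s^2\le CT^{2s}/W$.

Let $W$ be so large that $\tau\le1/2$. Then $\rho_{2W}\star q\ge c/W$ on
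$[-5W,5W]$, and in particular $\rho_{2W}\star q\ge c\rho_W$. Consequently
$p_*\star q\ge c/W$ on $[-5W,5W]$, and $p_*\star q\ge c\,\rho_W\star\bar q$
everywhere. Outside $[-5W,5W]$ we have
$|h_\theta\star q|\le\tau\,\rho_W\star\bar q$, since $h_\theta$ is supported in
$[-4W,4W]$. Therefore
\[
\int\frac{(h_\theta\star q)^2}{p_*\star q}
\le CW\|h_\theta\star q\|_\IR^2+C\tau^2\le CW^{-2m}.
\]
The Kullback--Leibler divergence of the law of the sample under $p_\theta$ from
that under $p_*$ is thus at most $CnW^{-2m}$.

If $\vartheta>0$, choose $T=\lceil n^{1/(2s+4sm+\vartheta)}\rceil$ and
$W=\lceil C_1T^{2s}\rceil$. If $\vartheta=0$, fix $T$ with $\lambda(Z\cap[0,T])>0$
and choose $W=\lceil C_1n^{1/(2m+1)}\rceil$. In both cases $N\ge cWT^\vartheta$ for
large $n$. If $C_1$ is large enough, all $p_\theta$ lie in the ellipsoid and
$CnW^{-2m}\le N/4$. Fano's inequality and \eqref{eq:sep} give
\begin{equation}\label{eq:low1}
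\sR_n(g)\ge\frac{c\,n^{-2s/(2s+4sm+\vartheta)}}{\log(CT^{1-\vartheta})}.
\end{equation}
The denominator is bounded for $\vartheta\in\{0,1\}$, and at most $C\log n$
otherwise.

The bound for direct observations follows from the same family. Fix a large $W$,
take $J=\{1,\dots,WT\}$ with $T=\lceil(4n)^{1/(2s+1)}\rceil$, and use the densities
$\rho_W+T^{-s}h_\theta$. They belong to the ellipsoid and have squared distances
at least $cT^{-2s}$. Their $\chi^2$-divergence from $\rho_W$ is at most $T^{-2s}$,
and convolution with $q$ does not increase it. As $nT^{-2s}\le N/4$, we get
$\sR_n(g)\ge cn^{-2s/(2s+1)}$. Together with \eqref{eq:low1}, this proves (i).

\underline{Part (ii).} Fix $t_0\in Z'$ with $t_0>0$, and consider the densities
\eqref{eq:pm}. All moments of $\zeta$ are finite, so all derivatives of $\varphi$
vanish at $t_0$. In other words, $\E(\zeta^je^{it_0\zeta})=0$ for all $j\ge0$. In
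the identity
\[
\big((\rho^\circ_We^{-it_0\cdot})\star q\big)(y)
=e^{-it_0y}\,\E\big(e^{it_0\zeta}\rho^\circ_W(y-\zeta)\big)
\]
we may hence subtract from $\rho_W^\circ(y-\zeta)$ its Taylor polynomial of degree
$l-1$ in $\zeta$. Bernstein's inequality gives
$\|(\rho_W^\circ)^{(l)}\|_1\le W^{-l}$. Using
$x^l\le(l/\alpha)^{l/\alpha}\exp(x^\alpha)$ for $x\ge0$ and $l!\ge(l/e)^l$, we
obtain
\[
\|(p_+-p_-)\star q\|_1\le\frac{2\,\E|\zeta|^l}{l!\,W^l}
\le C\Big(\frac{e\,\alpha^{-1/\alpha}\,l^{(1-\alpha)/\alpha}}W\Big)^l .
\]
Choose $l=\lceil2\log n\rceil$ and $W=e^2\alpha^{-1/\alpha}l^{(1-\alpha)/\alpha}$.
The total variation distance between the two laws of the sample is then at most
$C/n$. Le Cam's two-point bound, see \cite[Chapter 2]{Tsy}, yields
$\sR_n(g)\ge c\|p_+-p_-\|_\IR^2\ge c/W$, as claimed.
\end{proof}

\section{Proofs of Section \ref{dd}}

\begin{proof}[Proof of Theorem \ref{thm:dd}]
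Fix $T$ and write $V:=V(k(T),T)$. The variable $\Delta_{k(T),T}(f)^{1/2}$ has mean
at most $\sqrt V$, and it changes by at most $2\sqrt{V/n}$ when one observation is
changed. By McDiarmid's inequality it exceeds $\sqrt V(1+\sqrt{6\log n})$ with
probability at most $n^{-3}$. For $n\ge3$ we have
$(1+\sqrt{6\log n})^2\le14\log n-1/2$. Since also $2/n\le2V$, it follows that
$4\Delta_{k(T),T}(f)+2/n\le56V\log n$ outside this event. By \eqref{eq:path}, the
event
\[
\mathcal E:=\big\{\|\check f_T-f_T\|_x^2\le\Gamma(T)\text{ for all }T\le n\big\}
\]
has probability at least $1-n^{-2}$.

Fix $T$ again and let $\mathfrak b:=\|f-f_T\|_x^2$. For $T'\ge T$ we have
$\|f_{T'}-f_T\|_x^2\le\mathfrak b$, so that
$\widehat A(T)\le3\Gamma(T)+3\mathfrak b$ on $\mathcal E$. The definitions of
$\widehat A$ and $\widehat T$ give
\[
\|\check f_{\widehat T}-\check f_T\|_x^2\le
\begin{cases}
\widehat A(T)+3\Gamma(\widehat T)\le2\widehat A(T)+3\Gamma(T),&\widehat T\ge T,\\
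\widehat A(\widehat T)+3\Gamma(T)\le\widehat A(T)+6\Gamma(T),&\widehat T<T.
\end{cases}
\]
On $\mathcal E$ both bounds are at most $9\Gamma(T)+6\mathfrak b$, and
$\|\check f_T-f\|_x^2\le\Gamma(T)+\mathfrak b$. Hence the loss on $\mathcal E$ is at
most $20(\Gamma(T)+\mathfrak b)$. Outside $\mathcal E$ we use
$\|\check f_{\widehat T}\|_x^2\le n/\pi$, which bounds the loss by $n+2\|f\|_x^2$.
Taking expectations proves the claim.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:dd}]
Under \textbf{[G-2]}, \eqref{eq:soft} and \eqref{eq:kn} show that $\Gamma(T)\to0$
for each fixed $T$. By Theorem \ref{thm:dd}, the limit superior of the maximal
risk is at most $CT^{-2s}$ for every $T$, and is therefore zero.

The integers $k$ and $T$ chosen in the proof of Theorem \ref{thm:up} are at most
$n$ for large $n$. Inserting $\delta=56V(k,T)\log n$ instead of $V(k,T)$ into
\eqref{eq:main} changes the final bounds only through the constant $C$.
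\end{proof}

\end{document}
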